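\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\Real}{\mathbb R}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{{\mathrm{TV}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Limits of Method G: Sharp Communication Bounds for Generalized Fiducial Inference with the $L_\infty$ Jacobian in Nondegenerate Chebyshev Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Method G of Lai, Hannig and Lee approximates the generalized fiducial distribution of $n$ i.i.d.\ observations held by $K$ workers. It replaces the Jacobian of the whole data set by Jacobians of the subsets, and for fixed $K$ the resulting bias is known to be $o_p(n^{-1/2})$. We determine how far this rate can be improved. We consider the $L_\infty$ Jacobian in smooth, light-tailed models with at least two parameters, under a Chebyshev condition and a nondegeneracy condition. The normal mixture used to test Method G is such a model. We first show that averaging over workers reduces the bias to $O_p(Kn^{-3/2})$ when $K\le n^{1-\epsilon}$. We then show that if $K\ge2$ workers broadcast an average of $b$ bits each, where $C\log n\le b\le cn/K$, the smallest attainable error has order exactly $(nb)^{-3/2}$. The lower bound holds with probability bounded away from zero, for a single one-sided fiducial probability, and for any number of rounds. A three-round algorithm attains it in total variation. In the same models, a Bayes posterior or the fiducial distribution with the $L_2$ Jacobian can be computed to any polynomial accuracy with $O(\log n)$ bits per worker.

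\medskip
\noindent Keywords: communication complexity, divide and conquer, fiducial Jacobian, lower bound, U-statistics
\end{abstract}

\section{Introduction}

When independent observations are stored on several computers, the likelihood is a product of locally computable factors. A generalized fiducial density has one more factor, the Jacobian, which takes the place of the prior and depends on all the data. In its $L_\infty$ form the Jacobian is a sum of absolute determinants, and these determinants mix observations from different computers.

Method G of \cite{LHL} avoids this sum. Each of $K$ workers uses the Jacobian of its own subset, and importance weights correct for the rest of the likelihood. Propositions 3 and 4 of that paper bound the resulting error by $o_p(n^{-1/2})$ for fixed $K$. This leaves two questions. How small is the error really? And could another method, allowed a comparable amount of information from each worker, do much better?

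Several lines of work bear on these questions. \cite{LinXi} and \cite{ChenPeng} study averages of subset U-statistics, but do not give lower bounds for general algorithms. \cite{Huggins} and \cite{JLY} use polynomial or Taylor summaries of the likelihood. \cite{Duchi} and \cite{Han} prove communication lower bounds for point estimation, a task for which $O(\log n)$ bits per worker suffice in our models. The closest work we know is \cite{Gopalan}, where two parties hold arbitrary distributions and estimate the mean of a kernel under their product. For the kernel $|x-y|$ they show that accuracy $\varepsilon$ costs order $\varepsilon^{-2/5}$ bits in the worst case. That lower bound uses adversarial inputs and does not apply to i.i.d.\ samples from a known law, which turn out to obey a different rate.

In this paper we answer both questions for smooth, light-tailed models with $p\ge2$ parameters that satisfy a Chebyshev condition and, for the lower bound, a nondegeneracy condition. Each worker holds $m=n/K$ observations, with $K\ge2$ and $m\to\infty$. The main result is that, for $C\log n\le M\le n$, the total number of broadcast bits needed to bring the error down to order $(nM)^{-3/2}$ has order
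\begin{equation}\label{eq:Psi}
\Psi(M)=n\log(1+M/m),
\end{equation}
provided $\Psi(M)\ge CK\log n$. The upper and lower bounds agree up to constants, and $K$ may grow with $n$. For fixed $K$ the averaged estimator of Method G already has bias $O_p(n^{-3/2})$. Thus the exponent $1/2$ can be raised to $3/2$, and no method using $n^{o(1)}$ bits can raise it further.

Two ideas are borrowed. The correction round of our algorithm is a conditional H\'ajek projection, in the spirit of the debiasing protocol of \cite{Gopalan}. The use of Talagrand's inequality in the lower bound follows the proof by \cite{Sherstov} of the gap-Hamming theorem of \cite{CR}. What is new is a lower bound for i.i.d.\ data that treats all $K$ workers and all spatial scales together, the matching algorithm, and the link to fiducial probabilities.

Section~\ref{sec:background} sets out the notation. Section~\ref{sec:main} states the results and the algorithm. Section~\ref{sec:examples} examines the two simulation models of \cite{LHL}, and Section~\ref{sec:conclude} discusses the scope of the results. The assumptions and proofs are in the appendix.

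\section{Background of Generalized Fiducial Inference}\label{sec:background}

Let $Y_i=G(\theta,U_i)$, $i=1,\ldots,n$, be i.i.d.\ real observations with density $f(y;\theta)$ and distribution function $F(y;\theta)$. The parameter space $\Theta\subset\Real^p$ is compact and convex, $p\ge2$ is fixed, and the true value $\theta_0$ is an interior point. Put
\[
a(y,\theta)=\nabla_\theta G(\theta,u)\big|_{u=G^{-1}(y,\theta)},\qquad
h_\theta(y_1,\ldots,y_p)=\big|\det\{a(y_1,\theta),\ldots,a(y_p,\theta)\}\big|.
\]
If $G$ is the quantile function, then $a=-\nabla_\theta F/f$. The generalized fiducial distribution $R$ with the $L_\infty$ Jacobian \citep{Hannig} has density
\[
r(\theta;\by)\propto f(\by;\theta)J(\by,\theta),\qquad
J(\by,\theta)=\sum_{i_1<\cdots<i_p}h_\theta(y_{i_1},\ldots,y_{i_p}).
\]
The $L_2$ version uses $[\det\{\sum_i a(y_i,\theta)a(y_i,\theta)^\top\}]^{1/2}$ in place of $J$.

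Assumptions A1 and A2 in the appendix concern smoothness, tails and identifiability. Assumption A3 is the Chebyshev condition: $h_\theta$ vanishes only when two of its arguments coincide. The lower bound also involves
\begin{align*}
\pi(\theta)&=E_{\theta_0}h_\theta(Y_1,\ldots,Y_p),\\
\omega(y,\theta)&=E_{\theta_0}\big|\det\{a(y,\theta),\partial_ya(y,\theta),a(Y_3,\theta),\ldots,a(Y_p,\theta)\}\big|.
\end{align*}
Here $\pi$ is the limiting fiducial prior, and $\omega$ measures the kink of $h_\theta$ where two observations meet at $y$. Assumption A4 says that $\omega/\pi$ changes with $\theta$ in the direction relevant to the assertion being evaluated.

\section{Distributed Data Problems}\label{sec:main}

Unless stated otherwise, $n=Km$, and worker $k$ holds $\bY_k=\{Y_i:i\in I_k\}$ for a fixed partition into $K\ge2$ sets of size $m$. All limits are as $n\to\infty$ under $\theta_0$. The quantities $K$, $m$, $M$ and $B$ may depend on $n$.

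\subsection{The Bias of Method G}

As the Monte Carlo sample size grows, the importance sampler on worker $k$ converges to the distribution $R_k^*$ with density proportional to $f(\by;\theta)J(\by_k,\theta)$. The averaged estimator in equation (16) of \cite{LHL} therefore converges to
\[
R^*=\frac1K\sum_{k=1}^KR_k^*.
\]
By the bias of Method G we mean $R^*-R$. Their analysis bounds each $R_k^*-R$ separately. In the average the leading terms cancel, as they do for distributed U-statistics \citep{LinXi,ChenPeng}.

\begin{prop}\label{prop:bias}
Suppose A1--A3 hold and $K\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Then
\[
\|R^*-R\|_\TV=O_p(Kn^{-3/2}).
\]
\end{prop}

\subsection{Communication and Accuracy}

To compare all possible methods we use the blackboard model. In a \emph{protocol} the workers take turns writing bits on a board that everyone can read. The contents of the board determine who writes next and when the protocol stops. Each bit may depend on the board, the writer's data, and shared or private random numbers. The output is computed from the board and the shared random numbers. The \emph{cost} $B$ is the maximum total number of bits written. Local computation and the number of rounds are unrestricted. A lower bound in this model also applies when messages are sent point to point.

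We first record that several targets are cheap. This is a routine consequence of Taylor expansion.

\begin{prop}\label{prop:cheap}
Suppose A1--A3 hold and fix $\lambda>0$. Each of the following can be computed with total variation error $o_p(n^{-\lambda})$ at cost $O(K\log n)$:
\begin{enumerate}
\item[(a)] the posterior for a given continuous positive prior;
\item[(b)] the fiducial distribution with the $L_2$ Jacobian;
\item[(c)] the distribution $R^*$, if $K\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.
\end{enumerate}
\end{prop}

For $R$ itself, accuracy beyond $n^{-3/2}$ can be bought with more bits. Recall $\Psi$ from \eqref{eq:Psi}.

\begin{prop}\label{prop:upper}
Suppose A1--A3 hold and $1\le M\le n$. There is a three-round protocol of cost at most $C\{\Psi(M)+K\log n\}$, not depending on $\theta_0$, whose output $\hat R$ satisfies
\[
\|\hat R-R\|_\TV=O_p\{(nM)^{-3/2}\}.
\]
If the i.i.d.\ observations are instead allocated to $K\le n$ workers in an arbitrary, possibly data-dependent way, the same error is attainable at cost $O(KM\log n)$.
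\end{prop}

The last sentence removes the requirement that each subset be a random sample, an extension suggested in Section 6 of \cite{LHL}. Our main result shows that the first bound is sharp.

\begin{prop}\label{prop:lower}
Suppose A1--A3 hold and A4 holds for the vector $u$. Let $A=\{\theta:u^\top\theta\le u^\top\theta_0\}$. There is a constant $c>0$, depending only on the model, $\theta_0$ and $u$, with the following property. Let $K\ge2$, $m\to\infty$, $1\le M\le n$ and
\[
B+K\log n\le c\,\Psi(M).
\]
Then the real output $T$ of any sequence of protocols of cost $B$ satisfies
\[
\liminf_{n\to\infty}P\big\{|T-R(A)|\ge c\,(nM)^{-3/2}\big\}\ge c.
\]
This holds even if the protocols know $\theta_0$.
\end{prop}

Under A1--A4 these propositions have three consequences.
\begin{enumerate}
\item Since $\Psi(M)\asymp KM$ for $M\le m$, the optimal error with $b=B/K$ bits per worker has order $(nb)^{-3/2}$ whenever $C\log n\le b\le cm$. That is, $O_p\{(nb)^{-3/2}\}$ is attainable and $o_p\{(nb)^{-3/2}\}$ is not.
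\item Let $K$ be fixed and $0<\epsilon\le3/2$. An error of $o_p(n^{-3/2-\epsilon})$ requires at least a constant multiple of $n^{2\epsilon/3}$ bits. Moreover, by Proposition~\ref{prop:cheap}(c), $R^*(A)-R(A)$ is not $o_p\{(n\log n)^{-3/2}\}$. So the exponent in Proposition~\ref{prop:bias} is exact.
\item Let $m\to\infty$ and take $M=n$. Order $n\log K$ bits suffice for an error of $O_p(n^{-3})$ and are necessary for an error of $o_p(n^{-3})$. This is the order of the entropy of the way in which the $K$ sorted subsets interleave.
\end{enumerate}

The rate can be understood as follows. Because of the kink, two workers interact in $J$ mainly through a weighted integral of the product of their empirical distribution functions. If these functions are known only at resolution $1/M$, the gradient of $\log J$ is uncertain by about $n^{-1}M^{-3/2}$. The fiducial distribution has width $n^{-1/2}$, so its probabilities are uncertain by about $(nM)^{-3/2}$. The proof shows that any cheap protocol leaves this much uncertainty at some resolution no finer than $1/M$.

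\subsection{An Algorithm Attaining the Bound}

Algorithm~\ref{alg} outlines the protocol of Proposition~\ref{prop:upper}. The bins and the encoding are specified in the proof. Every real number is written with $O(\log n)$ bits.

\begin{algorithm}[ht]
\caption{Sketch and Correct}\label{alg}
\begin{enumerate}
\item Each worker writes the numbers of its observations below finitely many fixed points. These give a $\sqrt n$-consistent estimate $\tilde\theta$ on the grid $n^{-1/2}\mathbb Z^p$.
\item Worker $k$ writes finitely many Taylor coefficients of its log-likelihood at $\tilde\theta$. It also writes a sketch $\Gamma_k$ of its counts in $M$ bins. The sketch is exact if $M\ge m$ and randomly rounded if $M<m$. Let $\Gamma=(\Gamma_1,\ldots,\Gamma_K)$.
\item For each multi-index with $|\alpha|\le6$, let $V_\alpha=p!\,n^{-p}\partial^\alpha_\theta J(\bY,\tilde\theta)$. Worker $k$ writes $E(V_\alpha\mid\Gamma,\bY_k)$, computed as though $\tilde\theta$ were the fixed true parameter.
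\item The main node forms
\[
\tilde V_\alpha=E(V_\alpha\mid\Gamma)+\sum_{k=1}^K\{E(V_\alpha\mid\Gamma,\bY_k)-E(V_\alpha\mid\Gamma)\},\qquad
\hat J(\theta)=\sum_{|\alpha|\le6}\tilde V_\alpha\frac{(\theta-\tilde\theta)^\alpha}{\alpha!}.
\]
\item Let $\hat\ell$ be the sum of the log-likelihood polynomials. Output the distribution with density proportional to $e^{\hat\ell}\max(\hat J,0)$ on $\{\theta\in\Theta:|\theta-\tilde\theta|\le n^{-1/3}\}$.
\end{enumerate}
\end{algorithm}

\section{Examples}\label{sec:examples}

\subsection{Mixture of Normals}

The first simulation model of \cite{LHL} is $f(y;\theta)=\gamma\phi(y-\mu_1)+(1-\gamma)\phi(y-\mu_2)$, where $\theta=(\mu_1,\mu_2,\gamma)$ and $\phi$ is the standard normal density.

\begin{prop}\label{prop:mixture}
Let $G$ be the quantile function of this model, and let $\Theta$ be a compact convex subset of $\{\mu_1<\mu_2,\ 0<\gamma<1\}$. Then A1--A3 hold, and A4 holds at every interior $\theta_0$ for every $u\ne0$.
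\end{prop}

In particular, the lower bound applies to the marginal fiducial distribution function of each of $\mu_1$, $\mu_2$ and $\gamma$, evaluated at the true value.

\subsection{Cauchy Regression and Location-Scale Models}

In the regression $Y=\beta_0+\beta^\top x+\sigma W$, the gradient of the data generating equation is $(1,x^\top,(y-\beta_0-\beta^\top x)/\sigma)$. Column operations show that $J$ equals $\sigma^{-1}$ times a function of the data. Hence $R_k^*=R$, and the Cauchy experiment of \cite{LHL} has no Jacobian bias at all.

The same calculation applies to the normal location-scale model, which satisfies A1--A3. There $R$ is a posterior, so Proposition~\ref{prop:cheap}(a) applies to it. This shows that A4 cannot be dropped from Proposition~\ref{prop:lower}.

\section{Conclusion and discussion}\label{sec:conclude}

For a fixed number of workers and models satisfying A1--A4, averaging subset Jacobian approximations gives the best polynomial rate available at subpolynomial communication. Each further gain, down to an error of $n^{-3}$, has a price that we have determined up to constants. The two canonical Jacobians, often similar in practice, differ sharply here. Between $n^{-3/2}$ and $n^{-3}$, polynomial gains in accuracy cost logarithmically many bits for the $L_2$ Jacobian and polynomially many for the $L_\infty$ Jacobian.

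These results concern the error in computing $R$, not the frequentist coverage of $R$. We make no claim about the running time of the conditional expectations in Algorithm~\ref{alg}, and its cost counts each broadcast once. We have not determined the cost of errors below $n^{-3}$, or the rates for models that violate the Chebyshev condition.

\appendix
\section{Technical Details}

\subsection*{Assumptions}

\begin{enumerate}
\item[(A1)] For $y\in\Real$ and $\theta$ in a neighborhood of $\Theta$, $f$ is positive, and for every multi-index $\alpha$ the functions $\partial_\theta^\alpha\log f$, $\partial^\alpha_\theta a$ and $\partial_y\partial_\theta^\alpha a$ exist and are jointly continuous. Uniformly on $\Theta$, each is bounded by a polynomial in $|y|$, and $f(y;\theta)\le Ce^{-c|y|}$.
\item[(A2)] The laws $P_\theta$, $\theta\in\Theta$, are distinct, and the Fisher information $\mathcal I(\theta)$ is positive definite on $\Theta$.
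\item[(A3)] $h_\theta(y_1,\ldots,y_p)>0$ for all $\theta\in\Theta$ and all distinct $y_1,\ldots,y_p$.
\item[(A4)] With $v=\mathcal I(\theta_0)^{-1}u$, there is a $y$ such that $v^\top\nabla_\theta\{\omega(y,\theta)/\pi(\theta)\}\ne0$ at $\theta=\theta_0$.
\end{enumerate}
Below, $c$ and $C$ are positive constants that do not depend on $n$, $K$, $M$ or the protocol. We write $\Lambda(g)$ for the integral of $g$ against a measure $\Lambda$.

\subsection*{Preliminaries}

Let $\sgn(y_1,\ldots,y_p)=\prod_{i<j}\operatorname{sign}(y_j-y_i)$, an empty product being 1. By A3 and connectedness,
\begin{equation}\label{eq:sign}
h_\theta(y_1,\ldots,y_p)=\pm\sgn(y_1,\ldots,y_p)\det\{a(y_1,\theta),\ldots,a(y_p,\theta)\},
\end{equation}
with one fixed choice of sign. Thus $h_\theta$ is smooth in $\theta$, and $\pi$ is smooth and positive.

Put $\bar J_k=\binom mp^{-1}J(\bY_k,\cdot)$ and $\bar J=\binom np^{-1}J(\bY,\cdot)$. Their derivatives are U-statistics whose kernels have all moments bounded uniformly in $\theta$. The usual moment bound for U-statistics \citep[Section 5.2.2]{Serfling} and Sobolev's inequality on $\Theta$ give, for each fixed $j$ and $s\ge2$,
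\begin{equation}\label{eq:U}
E\|\bar J_k-\pi\|_{C^j}^s\le Cm^{-s/2},\qquad E\|\bar J-\pi\|_{C^j}^s\le Cn^{-s/2}.
\end{equation}

Let $\ell_n$ be the log-likelihood. Taylor expansion near $\theta_0$, together with the uniform law of large numbers and A2 away from $\theta_0$, gives $\ell_n(\theta)-\ell_n(\theta_0)\le O_p(1)-cn|\theta-\theta_0|^2$ uniformly on $\Theta$. Taylor expansion also gives local asymptotic normality, uniformly on compact sets. Hence the distribution $\Lambda$ with density proportional to $e^{\ell_n}\pi$ satisfies
\begin{equation}\label{eq:mom}
\Lambda(|\theta-\theta_0|^j)=O_p(n^{-j/2})\quad\text{for every }j.
\end{equation}
The same two facts give the Bernstein--von Mises theorem with first moments. Under $\Lambda$, the density of $t=\sqrt n(\theta-\theta_0)$ differs from that of $N\{\Delta_n,\mathcal I(\theta_0)^{-1}\}$ by $o_p(1)$ in $L^1\{(1+|t|)\,dt\}$, where $\Delta_n$ is asymptotically $N\{0,\mathcal I(\theta_0)^{-1}\}$.

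The bound \eqref{eq:mom} extends to any distribution whose density with respect to $\Lambda$ is uniformly $O_p(1)$, and in particular to $R$. By Markov's inequality, such a distribution gives mass $o_p(n^{-\lambda})$ to $\{|\theta-\theta_0|>n^{-1/3}/2\}$ for every $\lambda$.

\subsection*{Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
In the Hoeffding decomposition of $K^{-1}\sum_k\bar J_k-\bar J$, the constant and linear terms cancel. The remainders and their derivatives have second moments $O(m^{-2})$, uniformly in $\theta$. By Sobolev's inequality the $C^1$ norm of this difference is $O_p(1/m)$.

Let $\epsilon_k=\bar J_k/\bar J-1$ and $\bar\epsilon=K^{-1}\sum_k\epsilon_k$. Using \eqref{eq:U} with $s=2$ and with a large $s$, we obtain
\[
\|\bar\epsilon\|_{C^1}=O_p(1/m),\qquad \frac1K\sum_k\|\epsilon_k\|_{C^1}^2=O_p(1/m),\qquad \max_k\|\epsilon_k\|_{C^1}=o_p(1).
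\]
Since $dR_k^*/dR=(1+\epsilon_k)/\{1+R(\epsilon_k)\}$,
\[
\frac{dR^*}{dR}-1=\bar\epsilon-R(\bar\epsilon)-\frac1K\sum_k\frac{\{\epsilon_k-R(\epsilon_k)\}R(\epsilon_k)}{1+R(\epsilon_k)}.
\]
For any function $g$ we have $R(|g-R(g)|)\le C\|g\|_{C^1}R(|\theta-\theta_0|)$. So the $L^1(R)$ norm of the last display is $O_p(m^{-1}n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheap}]
Let $t_1,t_2,\ldots$ be dense in $\Real$. For some $q$, the map $\theta\mapsto\{F(t_j;\theta)\}_{j\le q}$ has a Lipschitz inverse on $\Theta$. Otherwise there would be $\theta_q\ne\theta_q'$ with
\[
\max_{j\le q}|F(t_j;\theta_q)-F(t_j;\theta_q')|\le|\theta_q-\theta_q'|/q.
\]
A subsequential limit would then give either two parameters with the same law, or a unit vector $v$ with $v^\top\nabla_\theta F(\cdot\,;\theta)\equiv0$. Both contradict A2.

The workers write their counts below $t_1,\ldots,t_q$. Minimum distance estimation over $\Theta\cap n^{-1/2}\mathbb Z^p$ gives $\tilde\theta=\theta_0+O_p(n^{-1/2})$.

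Next, each worker writes the derivatives of its log-likelihood at $\tilde\theta$ up to order $d=\lceil3\lambda\rceil+3$. They are rounded to multiples of $n^{-\lambda-2}$ and truncated at $\pm n^2$. With probability tending to one no truncation occurs. The resulting polynomial $\hat\ell$ satisfies
\begin{equation}\label{eq:lik}
\sup_{|\theta-\tilde\theta|\le n^{-1/3}}|\hat\ell(\theta)-\ell_n(\theta)|=O_p(n^{1-(d+1)/3}+n^{-\lambda-1})=o_p(n^{-\lambda}).
\end{equation}
The mass outside this ball is $o_p(n^{-\lambda})$, which proves (a).

For (b), also send the Taylor coefficients of $\sum_{i\in I_k}a(Y_i,\theta)a(Y_i,\theta)^\top$. The sum over $k$, divided by $n$, converges uniformly to a matrix that is positive definite by A3. So the Jacobian is recovered on the ball with relative error $o_p(n^{-\lambda})$. For (c), send the Taylor coefficients of $\bar J_k$. By \eqref{eq:U}, with probability tending to one these functions are bounded below and bounded in $C^{d+1}$, uniformly in $k$, and the same argument applies.
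\end{proof}

\subsection*{Interactions between Workers}

Relabel the observations by $x=\frac12+\frac12y(1+y^2)^{-1/2}\in(0,1)$. In this subsection $X_1,\ldots,X_n$ are i.i.d.\ from the law $P$ that corresponds to a fixed parameter value. All constants are uniform in that value. Let $F_k(t)=\sum_{i\in I_k}1\{X_i\le t\}$. Inner products and norms of functions are those of $L^2(0,1)$.

Let $w(x)=\{x(1-x)\}^{-r}=\{4(1+y^2)\}^r$. By A1, the product of $w^s$ and the density of $X$ is bounded for every $s$. Call a kernel $g$ \emph{admissible} if $g=\sgn\cdot\psi$, where $\psi$ is antisymmetric and is a finite sum of products $\psi_1(x_1)\cdots\psi_p(x_p)$ of $C^1$ functions with $|\psi_j|+|\psi_j'|\le Cw$. By \eqref{eq:sign} and A1, we can fix $r$ so that $\partial_\theta^\alpha h_\theta$ is admissible for all $|\alpha|\le6$, uniformly in $\theta$. Define
\[
V_g=n^{-p}\sum_{i_1,\ldots,i_p}g(X_{i_1},\ldots,X_{i_p}),\qquad
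\kappa_g(x)=2p(p-1)\int\sgn(z)\,\partial_1\psi(x,x,z)\,dP^{\otimes(p-2)}(z).
\]
The function $\kappa_g$ is continuous, is linear in $g$, and satisfies $|\kappa_g|\le Cw^2$. Also $V_{h_\theta}=p!\,n^{-p}J(\bY,\theta)$. For $g=h_\theta$, nonnegativity of $g$ forces $\sgn(z)\partial_1\psi(x,x,z)\le0$. So under $\theta_0$,
\begin{equation}\label{eq:kappa}
\kappa_{h_\theta}(x)=-2p(p-1)\,y'(x)\,\omega\{y(x),\theta\}.
\end{equation}

For $\delta=2^{-j}$ with $j\ge1$, divide $(0,1)$ into cells of width $\delta$, and let $\cC(x)$ be the cell containing $x$. Put
\[
e_x(t)=1\{x\le t\}-P\{X\le t\mid X\in\cC(x)\},\qquad \xi_k^\delta=\sum_{i\in I_k}e_{X_i}.
\]
Then $F_k-\xi_k^\delta$ is a function of the cell counts of worker $k$. Call a random function $\xi$ \emph{$\delta$-small} if
\[
E\ip{\varphi}{w\xi}^2\le Cm\delta^2\|\varphi\|^2\ \text{ for all }\varphi\in L^2(0,1),\qquad E\|w\xi\|^8\le C(m\delta)^4.
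\]

\begin{lemma}\label{lem:small}
Let $|\kappa|\le Cw^2$ and $|\beta(x,x')|\le Cw(x)w(x')$.
\begin{enumerate}
\item[(a)] The function $\xi_k^\delta$ is $\delta$-small.
\item[(b)] If $\xi$ is $\delta$-small, $\tilde\xi$ is $\tilde\delta$-small, and they are independent, then
\[
E\ip{\xi}{\kappa\tilde\xi}^2\le Cm^2\delta^2\tilde\delta,\qquad
E\Big\{\iint\beta(x,x')\xi(x)\tilde\xi(x')\,dx\,dx'\Big\}^2\le Cm^2\delta^2\tilde\delta^2.
\]
\item[(c)] If $n\delta\ge1$, then $E\big(\sum_{k<l}\ip{\xi_k^\delta}{\kappa\xi_l^\delta}^2\big)^2\le Cn^4\delta^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar w(x)=w(x)+E\{w(X)\mid X\in\cC(x)\}$. We have
\begin{equation}\label{eq:env}
|w(t)e_x(t)|\le\bar w(x)1\{t\in\cC(x)\},\qquad E[\bar w(X)^s1\{X\in\cC\}]\le C_s\delta\ \text{ for every cell }\cC.
\end{equation}
On the left half of $(0,1)$ the first bound holds because $w$ is decreasing. On the right half $w$ is increasing, and we write $e_x$ in terms of $1\{x>t\}$. The second bound follows from Jensen's inequality.

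The $e_{X_i}$ are independent and centered. By \eqref{eq:env}, $E\ip{\varphi}{we_X}^2\le\sum_\cC C\delta\cdot\delta\int_\cC\varphi^2$ and $E\|we_X\|^8\le C\delta^4$. The first bound and the Marcinkiewicz--Zygmund inequality in Hilbert space applied with the second give (a).

For the first part of (b), condition on $\tilde\xi$ and take $\varphi=\kappa\tilde\xi/w$. For the second, take $\varphi(x)=\int\beta(x,x')\tilde\xi(x')\,dx'/w(x)$, and note that $E\varphi(x)^2\le Cm\tilde\delta^2$ for each $x$.

For (c), let $\sigma_1,\ldots,\sigma_K$ be independent uniform signs. The sum of squares equals $E_\sigma(\sum_{k<l}\sigma_k\sigma_l\ip{\xi_k^\delta}{\kappa\xi_l^\delta})^2$. By Jensen's inequality it suffices to bound
\[
E\Big(\sum_{i<j}\epsilon_{ij}\ip{e_{X_i}}{\kappa e_{X_j}}\Big)^4\quad\text{for constants }|\epsilon_{ij}|\le1.
\]
Each term of the expansion corresponds to a multigraph with four edges, and it vanishes if some vertex has degree one. The remaining graphs have $v\le4$ vertices and $q\le2$ components. By \eqref{eq:env} each such term is at most $C\delta^{4+v-q}$. The total is at most $C\sum_{v\le4,\,q\le2}(n\delta)^v\delta^{4-q}\le Cn^4\delta^6$.
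\end{proof}

Given two data sets $\bX$ and $\bX'$ and a vector $\sigma\in\{-1,1\}^K$, let $\bX^\sigma$ take block $k$ from $\bX$ if $\sigma_k=-1$ and from $\bX'$ if $\sigma_k=1$. We call $\bX^\sigma$ a \emph{hybrid}. Let $D_k=F_k'-F_k$ be the difference of the counting functions of the two versions of block $k$. With $E_\sigma$ denoting the uniform average over $\sigma$, put
\[
[V_g]_{kl}=E_\sigma\{\sigma_k\sigma_lV_g(\bX^\sigma)\},\qquad k\ne l.
\]
Both the upper and the lower bound rest on the next lemma.

\begin{lemma}\label{lem:diff}
Let $g$ be admissible, and suppose every hybrid is an i.i.d.\ sample from $P$. Suppose $D_k=\xi_k'-\xi_k$ with $\xi_k$ and $\xi_k'$ both $\delta$-small, and that for $k\ne l$ each of $\xi_k,\xi_k'$ is independent of each of $\xi_l,\xi_l'$. Then
\[
E\big(4n^2[V_g]_{kl}-\ip{D_k}{\kappa_gD_l}\big)^2\le Cm^2\delta^3\{\delta+(n\delta)^{-1}\}.
\]
In particular, if $n\delta\ge1/4$, then $\sum_{k<l}E[V_g]_{kl}^2\le Cn^{-2}\delta^3$.
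\end{lemma}

\begin{proof}
Fix the signs other than $\sigma_k$ and $\sigma_l$. Let $P_{st}$, $0\le s,t\le1$, be the empirical probability measure obtained by interpolating linearly between the two versions of block $k$ and of block $l$. Since $g$ is symmetric,
\begin{equation}\label{eq:second}
n^2\sum_{\sigma_k,\sigma_l}\sigma_k\sigma_lV_g(\bX^\sigma)
=p(p-1)\int_0^1\!\!\int_0^1\!\!\int g(x,x',z)\,dD_k(x)\,dD_l(x')\,dP_{st}^{\otimes(p-2)}(z)\,ds\,dt.
\end{equation}

We integrate by parts twice. The functions $D_k$ and $D_l$ have compact support in $(0,1)$. As $\psi$ vanishes at ties, $g$ is locally absolutely continuous in $x$, with derivative $\sgn(x,x',z)\partial_1\psi(x,x',z)$. As a function of $x'$, this derivative has no jump at a coordinate $z_j$, because $\psi(\cdot,z_j,z)\equiv0$. For almost every $x$ its only jump is at $x'=x$, and has size $2\sgn(z)\partial_1\psi(x,x,z)$. Hence
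\begin{align*}
\iint g\,dD_k\,dD_l={}&\int2\sgn(z)\,\partial_1\psi(x,x,z)D_k(x)D_l(x)\,dx\\
&+\iint\sgn(x,x',z)\,\partial_1\partial_2\psi(x,x',z)D_k(x)D_l(x')\,dx\,dx'.
\end{align*}
If $P_{st}$ is replaced by $P$, then \eqref{eq:second} becomes $\ip{D_k}{\kappa_gD_l}+\iint\beta D_kD_l$ for a nonrandom $\beta$ with $|\beta(x,x')|\le Cw(x)w(x')$. By Lemma~\ref{lem:small}(b), the second term has second moment at most $Cm^2\delta^4$.

It remains to bound the effect of this replacement, which we carry out one coordinate at a time. As a function of a single coordinate of $z$, each term of the two integrands is a multiple of a factor $\psi_j$ times a signed sum of at most $p$ interval indicators. Also $P_{st}$ is a convex combination of the empirical measures $P_n$ of four hybrids. So the total change is at most $\zeta\|wD_k\|\|wD_l\|$, where
\[
\zeta=C\max_{P_n}\{1+P_n(w)\}^p\ \max_{P_n,\psi_j}\ \sup_{\text{intervals }I}\Big|\int_I\psi_j\,d(P_n-P)\Big|.
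\]
The class $\{\psi_j1_I\}$ is VC with envelope $Cw$. The supremum therefore has $L^8$ norm $O(n^{-1/2})$ \citep[Theorem 2.14.1]{vdVW}, and $E\zeta^4\le Cn^{-2}$. By H\"older's inequality the change has second moment at most $Cm^2\delta^2/n$.

Averaging over the remaining signs proves the first claim. The second follows from the first and Lemma~\ref{lem:small}(b).
\end{proof}

\subsection*{Proof of Proposition 3}

Increasing $M$ by a factor of at most four, we may assume that $M\ge4$ is a power of two. Put $\delta=1/M$ and $\tau=n^{-1}M^{-3/2}$. In Steps 1 and 2 we treat $\tilde\theta$ as nonrandom and the data as drawn from $P_{\tilde\theta}$.

\medskip\noindent\emph{Step 1: the sketches.} We construct $\Gamma_k$ from the data and private random numbers of worker $k$, together with a function $\hat F_k$ of $\Gamma_k$, so that $F_k-\hat F_k$ is $\delta$-small.

If $M\ge m$, let $\Gamma_k$ be the vector of cell counts and let $\hat F_k=F_k-\xi_k^\delta$. This takes $\lceil\log_2\binom{m+M-1}{m}\rceil\le Cm\log(1+M/m)$ bits per worker.

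If $M<m$, let $S_j=F_k(j\delta)-mP(X\le j\delta)$ and $q_j=(m\delta)^{1/2}/w(j\delta)$. The worker writes its two end counts exactly, and we set $\hat S_j=S_j$ for $j=0,1,M-1,M$. For $j=2,\ldots,M-2$ in turn, it rounds $(S_j-\hat S_{j-1})/q_j$ at random to an adjacent integer $Z_j$, without bias, and sets $\hat S_j=\hat S_{j-1}+q_jZ_j$. It writes each $Z_j$ in unary, with a sign. Given the data, the errors $S_j-\hat S_j$ are martingale differences bounded by $q_j$.

Define $\chi_j(t)=P(X\le t\mid X\in\cC)$ on the cell $\cC$ immediately to the left of $j\delta$, $\chi_j(t)=P(X>t\mid X\in\cC)$ on the cell $\cC$ immediately to its right, and $\chi_j=0$ elsewhere. Then $F_k=\xi_k^\delta+\sum_jF_k(j\delta)\chi_j$. With $\hat F_k=\sum_j\{\hat S_j+mP(X\le j\delta)\}\chi_j$ we get
\[
F_k-\hat F_k=\xi_k^\delta+\sum_{j=2}^{M-2}(S_j-\hat S_j)\chi_j.
\]
For these $j$, the weight $w$ varies by a bounded factor on the support of $\chi_j$, so $q_jw\chi_j\le C(m\delta)^{1/2}$. This bound and the orthogonality of the errors show that the last sum is $\delta$-small. Hence so is $F_k-\hat F_k$.

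To count the bits, note that $|Z_j|\le|S_j-S_{j-1}|/q_j+C$ and $E(S_j-S_{j-1})^2\le Cq_j^2$. So the sum of $|S_j-S_{j-1}|/q_j$ over all $j$ and all workers has mean at most $CKM$. Replacing one observation $X$ by $X'$ changes this sum by at most $C\{w(X)+w(X')\}(m\delta)^{-1/2}$. By the Efron--Stein inequality its variance is at most $CKM$. Thus the sketches fit in $C(KM+K\log n)$ bits with probability tending to one. If they do not, the protocol stops with an arbitrary output. Finally, $KM\le C\Psi(M)$ in this case.

\medskip\noindent\emph{Step 2: the correction.} Let $V=V_\alpha$. Given $\Gamma$ the blocks are independent, so $V$ has a conditional Hoeffding decomposition $V=\sum_SV^{(S)}$ over sets $S$ of at most $p$ workers. The estimate $\tilde V_\alpha$ is the sum of the terms with $|S|\le1$.

Let $\bX'$ be a conditionally independent copy of $\bX$ given $\Gamma$. Lemma~\ref{lem:diff} applies with $\xi_k=F_k-\hat F_k$ and $\xi_k'=F_k'-\hat F_k$. The variables $V^{(S)}(\bX^\sigma)$ for distinct pairs $(S,\sigma|_S)$ are orthogonal, so
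\[
E[V]_{kl}^2=\sum_{S\ni k,l}2^{-|S|}E(V^{(S)})^2.
\]
Therefore
\[
E(V_\alpha-\tilde V_\alpha)^2\le2^p\sum_{k<l}E[V]_{kl}^2\le C\tau^2.
\]
Round the third-round messages to multiples of $n^{-5}$ and truncate them at $\pm n^2$. We still have $\tilde V_\alpha-V_\alpha=O_p(\tau)$.

\medskip\noindent\emph{Step 3: the estimated center.} We use Le Cam's discretization device. For any nonrandom sequence $\tilde\theta_n=\theta_0+O(n^{-1/2})$, local asymptotic normality makes $P^n_{\theta_0}$ contiguous to $P^n_{\tilde\theta_n}$. So the conclusions of Steps 1 and 2 that hold in probability also hold under $\theta_0$. With probability arbitrarily close to one, the estimate $\tilde\theta$ from the proof of Proposition~\ref{prop:cheap} lies among a bounded number of grid points within $O(n^{-1/2})$ of $\theta_0$. A union bound gives the same conclusions for $\tilde\theta$.

\medskip\noindent\emph{Step 4: total variation.} By \eqref{eq:U}, with probability tending to one $\theta\mapsto V_{h_\theta}$ is bounded below and bounded in $C^7$. Uniformly on $|\theta-\tilde\theta|\le n^{-1/3}$ we therefore have
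\[
\hat J(\theta)/V_{h_\theta}=1+e_n+O_p(\tau)|\theta-\tilde\theta|+O_p(1)|\theta-\tilde\theta|^7,
\]
where $e_n=O_p(\tau)$ does not depend on $\theta$. The factor $1+e_n$ disappears on normalization. By \eqref{eq:mom}, and \eqref{eq:lik} with $\lambda=4$,
\[
\|\hat R-R\|_\TV=O_p(\tau n^{-1/2}+n^{-7/2})=O_p\{(nM)^{-3/2}\}.
\]

\medskip\noindent\emph{Arbitrary allocation.} Apply Steps 1 and 2 to $n$ virtual workers with one observation each, so that $\Gamma_i=\cC(X_i)$. By symmetry, $E(V_\alpha\mid\Gamma)$ depends only on the pooled cell counts, and $E(V_\alpha\mid\Gamma,X_i)$ depends only on these counts and $X_i$. The real workers write their cell counts, using $O(KM\log n)$ bits. Each then writes the sum of $E(V_\alpha\mid\Gamma,X_i)$ over its own observations. Up to negligible rounding, $\tilde\theta$, $\hat\ell$ and $\tilde V_\alpha$ do not depend on the allocation, and Steps 3 and 4 are unchanged. \qed

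\subsection*{Proof of Proposition 4}

We use two standard inequalities. First, suppose $s$ has independent coordinates in $[-1,1]$ and $\Phi$ is convex and 1-Lipschitz. Then $P\{|\Phi(s)-\operatorname{med}\Phi|\ge t\}\le4e^{-t^2/16}$ \citep[Theorem 6.6]{Talagrand}. Second, a polynomial $\Phi$ of degree at most $p$ in independent uniform signs satisfies $E\Phi^4\le9^p(E\Phi^2)^2$ \citep[Bonami's lemma, Section 9.1]{ODonnell}.

\begin{lemma}\label{lem:eig}
Let $\mu$ be a product law on $\{-1,1\}^d$ whose marginal probabilities lie in $[1/3,2/3]$, and let $\nu$ be any law on this set. The covariance matrix of $\nu$ has at most $C\{1+\KL(\nu\|\mu)\}$ eigenvalues below $1/8$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Suppose there are $r\ge1$ such eigenvalues. Let $\Phi(s)$ be the length of the projection of $s-E_\nu s$ onto the span of their eigenvectors, and let $\mathcal E=\{\Phi\le\sqrt r/2\}$. Since $E_\nu\Phi^2\le r/8$, we have $\nu(\mathcal E)\ge1/2$.

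Under $\mu$ the coordinates have variance at least $8/9$, so $E_\mu\Phi^2\ge8r/9$. Talagrand's inequality gives $E_\mu(\Phi-\operatorname{med}\Phi)^2\le64$, so the median is at least $(8r/9)^{1/2}-8$. A second application gives $\mu(\mathcal E)\le Ce^{-cr}$. The result follows from $\KL(\nu\|\mu)\ge\nu(\mathcal E)\log\{1/\mu(\mathcal E)\}-\log2$.
\end{proof}

The next lemma is the lower bound for U-statistics. The data are drawn under $\theta_0$.

\begin{lemma}\label{lem:core}
Let $g$ and finitely many kernels $g_\alpha$ be admissible, with $\kappa_g\not\equiv0$. There is a $c_0>0$ with the following property. Let $K\ge2$, $m\to\infty$, $M\to\infty$ and $M\le n$. Let $\Pi$ be the final board of a deterministic protocol of cost at most $c_0\Psi(M)$. Let $T$ and $\epsilon_\alpha$ be functions of $\Pi$ with $\epsilon_\alpha=o_p(1)$. Then
\[
\liminf P\Big\{\Big|V_g+\sum_\alpha\epsilon_\alpha V_{g_\alpha}-T\Big|\ge c_0n^{-1}M^{-3/2}\Big\}\ge c_0.
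\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_g$. Choose a compact interval $\mathcal T\subset(0,1)$ of positive length on which $\kappa$ has no zero. We will choose a large integer $L\ge2$, then a small $\eta\in(0,1)$, and finally $c_0\le\eta^2/(4L)$. The constants $c$ and $C$ do not depend on these choices, and $n$ is taken sufficiently large.

\medskip\noindent\emph{Step 1: a scale about which the board says little.} Let $\cF_j$ record the cell of width $2^{-j}$ that contains each observation. With $\Ent$ denoting Shannon entropy in nats, put
\[
\iota_j=\Ent(\Pi\mid\cF_j)-\Ent(\Pi\mid\cF_{j+L})\ge0.
\]
Let $m'=\min(m,M)$. Telescoping gives
\[
\sum_j\iota_j\le L\Ent(\Pi)\le Lc_0\Psi(M)\le Lc_0Km'\{1+\log_2(M/m')\}.
\]
At least $1+\log_2(M/m')$ integers $j$ satisfy $\eta m'/4<2^j\le\eta M$. For one of them, $\iota_j\le Lc_0Km'$. Fix this $j$, and set $\delta=2^{-j}$ and $N=\min(m,1/\delta)$. Since $N\ge\eta m'/4$,
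\begin{equation}\label{eq:scale}
\iota_j\le\eta KN,\qquad N\to\infty,\qquad \delta\ge1/M,\qquad n\delta\ge1/\eta.
\end{equation}

\medskip\noindent\emph{Step 2: two data sets with the same board.} Call cells of width $\delta$ coarse and cells of width $\delta'=2^{-L}\delta$ fine. Call $i$ \emph{active} if the coarse cell of $X_i$ lies in $\mathcal T$ and $X_i$ is in one of its two outer quarters. For active $i$, the fine cell of $X_i$ and its mirror image about the center of the coarse cell form a pair $\cC_i^-,\cC_i^+$, listed from left to right. Let $s_i=\pm1$ indicate which of them contains $X_i$.

Let $\cG$ record the pair for each active $i$ and the fine cell for each inactive $i$. Then $\cF_j\subset\cG\subset\cF_{j+L}$, and $\cG$ and the signs together generate $\cF_{j+L}$. Given $\cG$, the observations are independent. Each sign has conditional probabilities in $[1/3,2/3]$, because the density is continuous and positive on $\mathcal T$ and $\delta\to0$.

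The set of inputs that produce a given board is a product set across workers. Hence the blocks remain independent given $(\cG,\Pi)$. Let $\mu_k$ and $\nu_k$ be the laws of the signs of worker $k$ given $\cG$ and given $(\cG,\Pi)$, respectively. By this independence, $\sum_kE\KL(\nu_k\|\mu_k)$ is the mutual information between $\Pi$ and the signs given $\cG$, which is at most $\iota_j$. Let $\Sigma_k$ be the covariance matrix of $\nu_k$, and let $r_k$ be its number of eigenvalues below $1/8$. Lemma~\ref{lem:eig} gives
\begin{equation}\label{eq:rank}
\sum_kEr_k\le CK(1+\eta N).
\end{equation}

Let $\bX'$ be a conditionally independent copy of $\bX$ given $(\cG,\Pi)$. Every hybrid has the same joint law with $(\cG,\Pi)$ as $\bX$ has. The two data sets share their coarse cells, so $D_k=\xi_k^\delta(\bX')-\xi_k^\delta(\bX)$. Thus Lemma~\ref{lem:diff} applies. Put
\[
W=\sum_{k<l}\ip{D_k}{\kappa D_l}^2.
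\]

\medskip\noindent\emph{Step 3: the mean of $W$.} For active $i$, let
\[
\varphi_i(t)=P(X\le t\mid X\in\cC_i^-)-P(X\le t\mid X\in\cC_i^+).
\]
This function takes values in $[0,1]$, vanishes outside the coarse cell, and equals 1 on its middle half. Let $\bar D_k=\frac12\sum_i(s_i-s_i')\varphi_i$, where the sum is over the active $i\in I_k$. Define $\bar W$ as $W$, with $\bar D_k$ in place of $D_k$. Since $D_k-\bar D_k=\xi_k^{\delta'}(\bX')-\xi_k^{\delta'}(\bX)$, Lemma~\ref{lem:small}(b) and the triangle inequality give
\begin{equation}\label{eq:fine}
(EW)^{1/2}\ge(E\bar W)^{1/2}-C2^{-L}n\delta^{3/2}.
\end{equation}

Define a symmetric matrix $H$, indexed by the active observations, as follows. Set $H_{ii'}=\ip{\varphi_i}{\kappa\varphi_{i'}}$ if $i$ and $i'$ belong to different workers, and $H_{ii'}=0$ otherwise. An entry is nonzero exactly when the workers differ and the coarse cells agree, and then its absolute value lies between $c\delta$ and $C\delta$. There are $n(n-m)\ge n^2/2$ ordered pairs from different workers. Each pair is active and in a common cell with probability at least $c\delta$. So the Frobenius norm satisfies
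\begin{equation}\label{eq:H}
E\|H\|_F^2\ge cn^2\delta^3.
\end{equation}

Let $\mathsf P_k$ be the projection onto the eigenvectors of $\Sigma_k$ with eigenvalue at least $1/8$, and let $\mathsf P=\bigoplus_k\mathsf P_k$. Write $H_{(kl)}$ for the block of $H$ belonging to workers $k$ and $l$. Since $\Sigma_k\succeq\mathsf P_k/8$,
\begin{equation}\label{eq:PHP}
E(\bar W\mid\cG,\Pi)=\frac14\sum_{k<l}\tr\big(H_{(kl)}^\top\Sigma_kH_{(kl)}\Sigma_l\big)\ge\frac1{512}\|\mathsf PH\mathsf P\|_F^2.
\end{equation}

We now show that $\mathsf P$ removes little of $H$. By symmetry, $\|H-\mathsf PH\mathsf P\|_F\le2\|(I-\mathsf P)H\|_F$. Let $H_{(k)}$ consist of the rows of worker $k$. Since $I-\mathsf P_k$ has rank $r_k$,
\[
\|(I-\mathsf P)H\|_F^2=\sum_k\tr\{(I-\mathsf P_k)H_{(k)}H_{(k)}^\top\}\le\sum_kr_k^{1/2}\|H_{(k)}H_{(k)}^\top\|_F.
\]
Let $n_\cC$ and $n_\cC'$ count the observations in a coarse cell $\cC$ held by worker $k$ and by the other workers, respectively. These counts are independent and binomial, and $n\delta\ge1$. Hence
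\[
E\|H_{(k)}H_{(k)}^\top\|_F^2\le C\delta^4\sum_\cC E(n_\cC n_\cC')^2\le C\delta^3(m\delta+m^2\delta^2)(n\delta)^2\le Cn^2m^2\delta^6/N.
\]
The Cauchy--Schwarz inequality and \eqref{eq:rank} now give
\[
E\|(I-\mathsf P)H\|_F^2\le C(\eta+1/N)^{1/2}n^2\delta^3.
\]
Combining this with \eqref{eq:fine}, \eqref{eq:H} and \eqref{eq:PHP}, we find
\[
(EW)^{1/2}\ge\{c-C(\eta+1/N)^{1/4}-C2^{-L}\}\,n\delta^{3/2}.
\]
Fix $L$ large. For every sufficiently small $\eta$ we then have $EW\ge cn^2\delta^3$.

\medskip\noindent\emph{Step 4: from the mean to a probability.} We have
\[
\ip{D_k}{\kappa D_l}=4E_\sigma\big\{\sigma_k\sigma_l\ip{\xi_k^\delta(\bX^\sigma)}{\kappa\xi_l^\delta(\bX^\sigma)}\big\}.
\]
So Jensen's inequality and Lemma~\ref{lem:small}(c) give $EW^2\le Cn^4\delta^6$. By the Paley--Zygmund inequality, $P(W\ge c_1n^2\delta^3)\ge c_1$ for some $c_1>0$ that does not depend on $\eta$.

For fixed $\bX$, $\bX'$ and $\Pi$, the function
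\[
\Phi(\sigma)=V_g(\bX^\sigma)+\sum_\alpha\epsilon_\alpha V_{g_\alpha}(\bX^\sigma)-T
\]
is a polynomial of degree at most $p$ in $\sigma$. Its coefficient of $\sigma_k\sigma_l$ is $[V_g]_{kl}+\sum_\alpha\epsilon_\alpha[V_{g_\alpha}]_{kl}$. By Lemma~\ref{lem:diff} and \eqref{eq:scale},
\[
E\sum_{k<l}\big(4n^2[V_g]_{kl}-\ip{D_k}{\kappa D_l}\big)^2\le C(\eta+\delta)n^2\delta^3,\qquad
\sum_{k<l}\Big(\sum_\alpha\epsilon_\alpha[V_{g_\alpha}]_{kl}\Big)^2=o_p(n^{-2}\delta^3).
\]
Fix $\eta$ small enough in terms of $c_1$. By Markov's inequality and Parseval's identity, $E_\sigma\Phi^2\ge cn^{-2}\delta^3$ with probability at least $c_1/2$. By Bonami's lemma and the Paley--Zygmund inequality, $\Phi^2\ge\frac14E_\sigma\Phi^2$ for a fraction at least $9^{-p}/2$ of the vectors $\sigma$. Since $(\bX^\sigma,\Pi)$ has the law of $(\bX,\Pi)$ for every $\sigma$, and $\delta\ge1/M$, the lemma follows on taking $c_0$ small.
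\end{proof}

\begin{proof}[Completion of the proof of Proposition~\ref{prop:lower}]
For each $n$, fix the random numbers at a value for which the probability in the proposition is no larger than its average. We may thus assume that the protocol is deterministic. The condition $K\log n\le c\Psi(M)\le cKM$ implies $M\to\infty$.

Append to the board the likelihood summary \eqref{eq:lik}, with center $\theta_0$ and $\lambda=4$. The enlarged board $\Pi$ has cost at most $B+CK\log n$, which is at most $c_0\Psi(M)$ if $c$ is small. Let $\hat\Lambda$ have density proportional to $e^{\hat\ell}\pi$ on $|\theta-\theta_0|\le n^{-1/3}$. It is a function of $\Pi$, and it inherits \eqref{eq:mom} and the Bernstein--von Mises property from $\Lambda$.

Put $Q(\theta)=V_{h_\theta}/\pi(\theta)$. By \eqref{eq:U}, $\|Q-1\|_{C^7}=O_p(n^{-1/2})$. Therefore
\[
R(A)=\frac{\hat\Lambda(1_AQ)}{\hat\Lambda(Q)}+o_p(n^{-4})=\hat\Lambda(A)+O_p(n^{-1}).
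\]
With probability tending to one, projecting $T$ onto the interval $\hat\Lambda(A)\pm n^{-3/4}$ does not increase its error. So we may assume that $T$ lies in this interval. Taylor expansion of $Q$ gives
\begin{equation}\label{eq:reduce}
\sqrt n\,\hat\Lambda(Q)\{R(A)-T\}=\sum_{|\alpha|\le6}d_\alpha V_{g_\alpha}+O_p(n^{-3}),
\end{equation}
where
\[
g_\alpha=\partial_\theta^\alpha\{h_\theta/\pi(\theta)\}\big|_{\theta_0},\qquad
d_\alpha=\frac{\sqrt n}{\alpha!}\,\hat\Lambda\{(1_A-T)(\theta-\theta_0)^\alpha\}.
\]
The kernels $g_\alpha$ are admissible, and the coefficients $d_\alpha$ are functions of $\Pi$.

We have $d_0=O(n^{-1/4})$, and $d_\alpha=O_p(n^{-1/2})$ for $|\alpha|\ge2$. Up to $o_p(1)$, the vector $d$ of first-order coefficients is the covariance of $1\{u^\top t\le0\}$ and $t$ under $N\{\Delta_n,\mathcal I(\theta_0)^{-1}\}$. Thus, with $s^2=u^\top v$,
\[
d=-s^{-1}\phi(u^\top\Delta_n/s)\,v+o_p(1).
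\]
So $\rho=-v^\top d/|v|^2$ is a function of $\Pi$ that converges in law to $\phi(Z)/s>0$, where $Z$ is standard normal. With probability tending to one, the sum in \eqref{eq:reduce} equals
\[
-\rho\Big(V_g+\sum_\alpha\epsilon_\alpha V_{g_\alpha}\Big),\qquad g=v^\top\nabla_\theta\{h_\theta/\pi(\theta)\}\big|_{\theta_0},
\]
where the $\epsilon_\alpha$ are functions of $\Pi$ and are $o_p(1)$.

By \eqref{eq:kappa} and A4, $\kappa_g\not\equiv0$, so Lemma~\ref{lem:core} applies to the expression in parentheses. Choose $\rho_0>0$ with $P\{\phi(Z)/s\le\rho_0\}<c_0/2$. We have $\hat\Lambda(Q)=1+o_p(1)$, and $n^{-3}=o(n^{-1}M^{-3/2})$ because $M\le n$. Hence
\[
\liminf P\big\{|R(A)-T|\ge\tfrac12\rho_0c_0(nM)^{-3/2}\big\}\ge c_0/2.\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition 5}

Write $\phi_j=\phi(y-\mu_j)$, and let $\Phi_j$ be the corresponding distribution function. Then
\[
a=f^{-1}\big(\gamma\phi_1,\ (1-\gamma)\phi_2,\ \Phi_2-\Phi_1\big)^\top.
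\]
The ratios $\phi_j/f$ are bounded, and so is $|\Phi_2-\Phi_1|/f=f^{-1}\int_{\mu_1}^{\mu_2}\phi(y-\mu)\,d\mu$. All derivatives of $a$ and of $\log f$ are polynomials in $y$, $\theta$ and these ratios. This gives A1.

For $v\ne0$, the function $v^\top\nabla_\theta f$ is $\phi(y)$ times a nontrivial linear combination of $e^{\mu_1y}$, $ye^{\mu_1y}$, $e^{\mu_2y}$ and $ye^{\mu_2y}$. Such a combination has at most three real zeros. So the information matrix is positive definite. Identifiability follows from the linear independence of exponentials, which gives A2. The function $v^\top\nabla_\theta F$ tends to zero at $\pm\infty$. If it had three real zeros, Rolle's theorem would give four zeros of $v^\top\nabla_\theta f$. This proves A3.

For A4, let $\mathcal M(z)=\int_0^\infty e^{-zt-t^2/2}\,dt$ be Mills' ratio. As $z\to\infty$, $\mathcal M'(z)\sim-z^{-2}$ and $\mathcal M''(z)\sim2z^{-3}$. Let $\bar a(\theta)=E_{\theta_0}a_1(Y,\theta)$, where $a_1$ is the first coordinate of $a$. Then $0<\bar a<1$ and $\partial_\gamma\bar a>0$. Up to terms that are $O(e^{-c|y|})$ together with their derivatives,
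\[
a=\Big(0,\ 1,\ -\frac{\mathcal M(y-\mu_2)}{1-\gamma}\Big)^{\!\top}\ \text{ as }y\to\infty,\qquad
a=\Big(1,\ 0,\ -\frac{\mathcal M(\mu_1-y)}{\gamma}\Big)^{\!\top}\ \text{ as }y\to-\infty.
\]
For $p=3$ the determinant in the definition of $\omega$ has constant sign, by the remark preceding \eqref{eq:kappa}. We may therefore substitute these expansions and differentiate in $\theta$. Up to exponentially small terms, $\omega$ equals $|\mathcal M'(y-\mu_2)|\,\bar a/(1-\gamma)$ in the right tail and $|\mathcal M'(\mu_1-y)|(1-\bar a)/\gamma$ in the left tail. Hence
\[
v^\top\nabla_\theta\log\omega(y,\theta)=
\begin{cases}
v^\top\nabla_\theta\log\{\bar a/(1-\gamma)\}+2v_2/y+o(1/y),&y\to\infty,\\[2pt]
v^\top\nabla_\theta\log\{(1-\bar a)/\gamma\}+2v_1/y+o(1/|y|),&y\to-\infty.
\end{cases}
\]
If A4 failed for some $u\ne0$, the left side at $\theta_0$ would equal the constant $v^\top\nabla_\theta\log\pi(\theta_0)$ in both tails. This forces $v_1=v_2=0$, hence $v_3\ne0$, and then
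\[
\partial_\gamma\log\{\bar a/(1-\gamma)\}=\partial_\gamma\log\{(1-\bar a)/\gamma\}.
\]
The left side is positive and the right side is negative, a contradiction. \qed

\end{document}
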